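# STRONGLY CONVEX OPTIMIZATION WITH A LOW-RANK MISSING HESSIAN: POLYLOGARITHMIC COST AT FIXED RANK, EXPONENTIAL COST IN THE RANK

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of a smooth, strongly convex sum $f=k+u$ in which $k$ is known, while $u$ can only be evaluated and has a Lipschitz continuous Hessian of rank at most $r$ at every point of $\mathbb R^n$. We count evaluations of $u$ and its gradient; computations with $k$ are free. Let $\kappa$ bound the normalized smoothness constants. We give a deterministic algorithm that reaches gradient norm $\varepsilon$ with $(Cr^2\log(2\kappa/\varepsilon))^{r+1}$ evaluations in every dimension, even if the missing Hessian is indefinite and its range moves. We also prove that exponential dependence on the rank is unavoidable: there are problems with $n,\kappa\le 2^{O(r)}$ on which every randomized algorithm needs $2^{\Omega(r)}$ evaluations to halve the optimality gap. On the initial level set of these problems the missing Hessian has rank at most two. In contrast, $O(r\log(2\kappa/\varepsilon))$ evaluations suffice when $u$ is convex or concave on $\mathbb R^n$.

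**Key words.** incomplete Hessian, structured quasi-Newton, low rank, oracle complexity, lower bounds

**AMS subject classifications.** 90C25, 90C53, 90C60

## 1. Introduction and motivation.

We consider unconstrained problems

$$\min_{x\in\mathbb R^n} f(x),\qquad f(x)=k(x)+u(x),\tag{1}$$

where $K(x)=\nabla^2k(x)$ is available and $U(x)=\nabla^2u(x)$ is not. Typically $k$ is given by formulas, while each evaluation of $u$ requires an expensive simulation. We take $f$ to be strongly convex, but neither term has to be convex.

Petra, Chiang, and Anitescu [15] developed structured BFGS methods for (1). Suppose that both terms are quadratic, $K$ is positive definite, and $U$ has rank $r$. Then their methods, started from $K$ and run with exact linesearches, stop within $r+1$ iterations, whatever the dimension and conditioning [15, section 3.5]. They tested numerically whether this benefit extends to nonquadratic functions, with encouraging results when $u$ depends on two fixed variables.

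The goal of this work is to determine how much of the benefit can be guaranteed, by any method. The difficulty is that the range of $U(x)$ can move. For instance, if $b$ is a smooth bump supported in $(-\frac12,\frac12)$, then $\sum_{i=2}^n b(x_1-i)\sin x_i$ has a Hessian of rank at most two, yet its gradients span $\mathbb R^n$.

Section 2 fixes the model. The rank bound holds on all of $\mathbb R^n$, computations with $k$ are free, and one parameter $\kappa$ bounds the condition number of $f$ as well as the norm and Lipschitz constant of $U$.

In section 3 we show that

$$\big(Cr^2\log(2\kappa/\varepsilon)\big)^{r+1}$$

evaluations of $u$ suffice (Theorem 8). For each fixed rank, the cost is therefore independent of $n$ and polylogarithmic in $\kappa$. The accelerated gradient method, which ignores the structure, has a bound proportional to $\sqrt\kappa$ [14].

The quadratic case suggests that the dependence on $r$ should be polynomial, and it is if $u$ is convex or concave (Proposition 9). In section 4 we prove that in general it is not. For every $d\ge1$ there are problems of rank at most $3d+2$, with $n,\kappa\le2^{O(d)}$, that require $2^d$ evaluations (Theorem 13). This holds even for randomized algorithms that receive all derivatives of $u$ at points of their choice.

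For $r\le\log\kappa$ and fixed accuracy, the two theorems determine the logarithm of the cost up to a factor $O(\log\log\kappa)$. The hard problems also have $\operatorname{rank}U\le2$ on the whole initial level set. Low rank on that set alone therefore gives no polylogarithmic bound.

The classical theory of structured secant methods is local [5, 6, 15]. When the expensive part of a problem involves a small known block of variables, one can eliminate the other variables and apply a cutting-plane method [9]. Gladin [8] gives a cutting-plane method that discovers the relevant directions, at a cost governed by their number. In the example above that number can be $n$. Other global bounds use a known sparsity pattern [12] or a Hessian approximation whose error is small in norm [1]. Doikov, Stich, and Jaggi [7] allow a moving dominant eigenspace, but their strongly convex bound is linear in a third-derivative constant. We know of no earlier polylogarithmic upper bound, or superpolynomial lower bound in $r$, for the class studied here.

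Our proofs borrow two classical ideas. The upper bound starts from the fact that a function with degenerate Hessian has constant gradient along complete affine subspaces through its points of maximal rank [4, 11]. We turn a violation of this property into a bisection search for a point of higher rank. The lower bound uses a chain of hidden directions, revealed one per evaluation [3, 13, 14, 17]. The usual chains have Hessians of high rank, and the new step is to transfer almost all of that curvature to $k$ without disclosing the chain.

*Notation.* We use the Euclidean norm for vectors and the spectral norm for matrices. A *flat* is an affine subspace, and $\nabla_\Phi$ is the gradient of a restriction to the flat $\Phi$. The letters $c$ and $C$, and the constants in $O(\cdot)$ and $\Omega(\cdot)$, denote positive absolute constants.

## 2. Problem class and cost model.

We work under the following assumptions, with $\kappa\ge1$ and $r\ge1$.

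ASSUMPTION 1. *The functions $k$ and $u$ are $C^2$, $I\preceq\nabla^2f(x)\preceq\kappa I$ for all $x$, and the minimizer $x_*$ of $f$ satisfies $\|x_*\|\le1$.*

ASSUMPTION 2. *For all $x$ and $y$, $\|U(x)\|\le\kappa$ and $\|U(x)-U(y)\|\le\kappa\|x-y\|$.*

ASSUMPTION 3. *For all $x\in\mathbb R^n$, $\operatorname{rank}U(x)\le r$.*

The starting point is the origin. The two unit constants in Assumption 1 are obtained by scaling $x$ and $f$.

An algorithm knows $k$, $r$, and $\kappa$ and works in exact real arithmetic. An *evaluation* at $x$ returns $u(x)$ and $\nabla u(x)$, and only evaluations are counted. Given $\varepsilon\in(0,1]$, the task is to find $x$ with $\|\nabla f(x)\|\le\varepsilon$.

By Assumption 2, a forward difference with a short enough step gives a product $U(x)e$ to any prescribed accuracy from two evaluations.

## 3. A structured algorithm for indefinite missing Hessians.

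The algorithm is guided by the following picture. Let $U$ attain its maximal rank $j$ at $x_0$. Then $\nabla u$ is constant on the *leaf* $x_0+\ker U(x_0)$. On a flat parallel to this leaf the restricted Hessian has rank less than $j$, since otherwise two leaves with different gradients would meet. This suggests a recursion on the rank.

An algorithm cannot know whether it has seen the maximal rank. Ours proceeds as if it had and, if that fails, extracts a point of higher rank.

### 3.1. Rank certificates.

DEFINITION 4. *A $(j,Q)$-certificate in a flat $\Phi$ is a pair $(x,E)$, where $x\in\Phi$, $\|x\|\le Q$, the matrix $E$ has $j$ orthonormal columns parallel to $\Phi$, and $\|(E^TU(x)E)^{-1}\|\le Q$.*

A certificate in a flat is also one in any larger flat. Assumption 3 excludes certificates with $j>r$.

In the next three lemmas, $\nabla u$ and $U$ refer to the restriction of $u$ to a fixed flat $\Phi$. All points lie in $\Phi$, all directions are parallel to it, and $Q\ge2\kappa r$.

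LEMMA 5. *Let $\|y\|\le Q$, let $F_0$ have $j$ orthonormal columns, and suppose that $\|U(y)F_0\xi\|\ge\|\xi\|/Q$ for all $\xi$. Then $O(j)$ evaluations produce a $(j,2Q)$-certificate.*

*Proof.* Let $F$ be an orthonormal basis for the span of $F_0$ and of an accurate approximation to $U(y)F_0$. Then $\|F^TU(y)F_0\xi\|\ge3\|\xi\|/(4Q)$. Hence the symmetric matrix $F^TU(y)F$, of order at most $2j$, has $j$ eigenvalues of modulus at least $3/(4Q)$. Compute a symmetric approximation to it with error at most $1/(8Q)$. Take $E$ to be $F$ times the eigenvectors for the $j$ eigenvalues of largest modulus of this approximation. ∎

The next lemma is the main step. Merely locating where the gradient starts to change along a leaf is not enough, because the Hessian may have degenerated by then. We therefore follow several neighboring leaves and use them to keep the Hessian nondegenerate.

LEMMA 6. *Let $(x,E)$ be a $(j,Q)$-certificate with $1\le j\le r$, and let $v$ satisfy*

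$$\|v\|\le Q,\qquad\|E^TU(x)v\|\le Q^{-55},\qquad\|\nabla u(x+v)-\nabla u(x)\|\ge1/Q.$$

*Then $O(j^3\log^2Q)$ evaluations produce a $(j+1,Q^{O(1)})$-certificate.*

*Proof.* Set

$$\beta=16Q^7,\qquad\gamma=\frac1{16\kappa\beta^2},\qquad h=\beta^{-5},\qquad\delta=\frac{h^2}{8Q},$$

so that $Q^{-55}\le h\le\gamma$. Let $\mathcal P\subset\mathbb R^j$ consist of $0$ and the vectors $\pm he_i$ and $\pm h(e_i+e_l)/\sqrt2$, $i\ne l$. Write

$$A(y)=E^TU(y)E,\qquad G(y)=E^T(\nabla u(y)-\nabla u(x)).$$

*Step 1: a partial Legendre transform.* Call $t\in[0,1]$ *regular* if $\|A(x+tv)^{-1}\|\le\beta$ and $\|G(x+tv)\|\le\gamma$. Call it *strongly regular* if these bounds hold with $\beta/2$ and $\gamma/2$.

For regular $t$ and $\|p\|\le\gamma$, the map

$$z\mapsto z-A(x+tv)^{-1}\big(G(x+tv+Ez)-p\big)\tag{2}$$

is a $\frac12$-contraction on the ball $\|z\|\le1/(2\kappa\beta)$ and moves $0$ by at most $1/(8\kappa\beta)$. It thus has a unique fixed point $z(p,t)$ in this ball, lying in the interior. Throughout the ball, $\|A(x+tv+Ez)^{-1}\|\le2\beta$. By the implicit function theorem, $z$ is $C^1$ in $(p,t)$ on any interval of regular $t$.

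Define the following functions of $(p,t)$:

$$y=x+tv+Ez,\qquad g=\nabla u(y),\qquad a=u(y)-g^T(y-x),\qquad w=a+t\,v^Tg.$$

The pair $J=(g,a)$ describes the tangent plane of $u$ at $y$. Since $G(y)=p$ and $w=u(y)-g^TEz$, differentiation gives

$$\nabla_pw=-z,\qquad\nabla_p^2w=-A(y)^{-1},\tag{3}$$

and

$$\partial_ty=\tilde v:=v-EA(y)^{-1}E^TU(y)v,\qquad\partial_tJ=\big(U(y)\tilde v,\,-(y-x)^TU(y)\tilde v\big).\tag{4}$$

The matrix $\nabla_p^2w$ is $8\kappa\beta^3$-Lipschitz in $p$. At $t=0$ the map (2) moves $0$ by at most $Q\|p\|$, so

$$\|z(p,0)\|\le2Q\|p\|.\tag{5}$$

*Step 2: a test.* For regular $t$, let $\omega(t)=\max_{p\in\mathcal P}\|J(p,t)-J(p,0)\|$. Let $\Delta\le h$ be a power of $\frac12$, to be fixed in Step 4, with $\Delta\ge Q^{-O(1)}$. We use a test with two properties:

(i) if $t$ is strongly regular and $\omega(t)\le\delta t$, then $t$ passes;

(ii) if $t$ passes, then it is regular and $\omega(t)\le\delta t+\delta\Delta/2$.

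The gap between (i) and (ii) allows errors of size $Q^{-O(1)}$. We compute $A(x+tv)$ by finite differences and run $O(\log Q)$ steps of (2) for each $p$. Using an accurate approximation to $A(x+tv)$ in (2) preserves both the contraction property and the fixed point. One test therefore costs $O(j^2\log Q)$ evaluations.

*Step 3: consequences of passing.* Suppose that $t$ passes, and let $0\ne p\in\mathcal P$. Then

$$|w(p,t)-w(0,t)|\le|w(p,0)-w(0,0)|+|v^T(g(p,0)-g(0,0))|+2(1+Q)\omega(t).$$

By (3) and (5), the first term is at most $Qh^2$. Expanding $\nabla u$ at $x$ bounds the second by $2Qh^2+2\kappa Q^3h^2$. The third is at most $h^2$. The sum is at most $Q^6h^2$.

Put $z_0=z(0,t)$ and $A_0=A(y(0,t))$. The remainder in the second-order expansion of $w(\cdot,t)$ at $0$ is at most $2\kappa\beta^3h^3\le h^2$. Hence

$$\big|z_0^Tp+\tfrac12p^TA_0^{-1}p\big|\le2Q^6h^2.$$

Using both $p$ and $-p$ separates the two terms. It follows that the entries of $z_0$ are bounded by $2Q^6h$ and those of $A_0^{-1}$ by $8Q^6$. Since $j\le Q/2$,

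$$\|z_0\|\le Q^7h,\qquad\|A_0^{-1}\|\le4Q^7=\beta/4.$$

If $|t'-t|\le\Delta$, then $x+t'v$ is within $2Q^7h$ of $y(0,t)$, where $G$ vanishes. Both $A$ and $G$ are $\kappa$-Lipschitz, and $2\kappa Q^7h\le\min\{\gamma/2,2/\beta\}$. Thus every such $t'\in[0,1]$ is strongly regular. Moreover,

$$\|\nabla u(x+tv)-\nabla u(x)\|\le\kappa Q^7h+2\delta<1/Q,$$

so $t\ne1$.

*Step 4: bisection.* The value $0$ passes and the value $1$ fails. With $O(\log Q)$ tests we find $t$ that passes while $t+\Delta$ fails. By Step 3 the interval between them is strongly regular, so (i) gives $\omega(t+\Delta)>\delta(t+\Delta)$.

Comparing with (ii), some $p\in\mathcal P$ satisfies $\|J(p,t+\Delta)-J(p,t)\|\ge\delta\Delta/2$. By (4) and $\|y-x\|\le Q+1$, there is $s\in[t,t+\Delta]$ such that, at $y=y(p,s)$,

$$\|U(y)\tilde v\|\ge\delta/(4Q).$$

We have $E^TU(y)\tilde v=0$. So for any vector $\xi=E\alpha+\lambda\tilde v$,

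$$\|\alpha\|\le2\beta\|U(y)\xi\|,\qquad|\lambda|\,\|U(y)\tilde v\|\le\|U(y)\xi\|+\kappa\|\alpha\|.$$

Also $\|\tilde v\|\le Q(1+2\beta\kappa)$ on the whole interval. Consequently $E$ and $v$ span a space of dimension $j+1$, on which $\|U(y)\xi\|\ge\|\xi\|/Q'$ for some $Q'=Q^{O(1)}$ that does not depend on $\Delta$.

Choose $\Delta$ so that $\kappa\Delta Q(1+2\beta\kappa)\le1/(4Q')$. The same lower bound then holds, with $2Q'$ in place of $Q'$, at an accurate approximation to $y(p,t)$. We identify a suitable $p$ by trying all of $\mathcal P$ with finite differences, and apply Lemma 5. ∎

LEMMA 7. *There is a constant $C$ with the following property. Let $(x_0,E_0)$ and $(x_1,E_1)$ be $(j,Q)$-certificates, $1\le j\le r$, with $\|E_0^TU(x_0)E_1\|\le Q^{-C}$. Then $O(j^3\log^2Q)$ evaluations produce a $(j+1,Q^{O(1)})$-certificate.*

*Proof.* Moving $x_1$ by $1/(2\kappa Q)$ along a column of $E_1$ leaves a $(j,2Q)$-certificate and changes the gradient by at least $3/(8\kappa Q^2)$. By using either the original or the moved point, we may assume that

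$$\|\nabla u(x_1)-\nabla u(x_0)\|\ge1/(4Q^3).$$

Write $U_i=U(x_i)$ and $A_i=E_i^TU_iE_i$, and define

$$\alpha_0=-A_0^{-1}E_0^TU_0(x_1-x_0),\qquad\alpha_1=-A_1^{-1}E_1^TU_1E_0\alpha_0,\qquad y=x_1+E_0\alpha_0+E_1\alpha_1.$$

These vectors have norm $Q^{O(1)}$, and

$$E_1^TU_1(y-x_1)=0,\qquad E_0^TU_0(y-x_0)=E_0^TU_0E_1\alpha_1.$$

Compute an accurate approximation $\hat y$ by finite differences and evaluate $\nabla u(\hat y)$. For some $i\in\{0,1\}$ it differs from $\nabla u(x_i)$ by at least $1/(8Q^3)$.

Now take the certificate $(x_i,E_i)$ and $v=\hat y-x_i$. The first and third hypotheses of Lemma 6 hold with $Q$ replaced by a fixed power of $Q$ that does not depend on $C$. The second holds once $C$ is large enough and $\hat y$ is accurate enough. ∎

### 3.2. The algorithm and its cost.

We define procedures $\mathcal S_j(\Phi,\eta)$ for $0\le j\le r$ and $\eta\le1$. Each returns either a *solution*, meaning $x\in\Phi$ with $\|\nabla_\Phi f(x)\|\le\eta$, or a certificate of order $j+1$ in $\Phi$. If $\Phi$ is a single point, that point is returned.

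Put $R=1+\operatorname{dist}(0,\Phi)$. By Assumption 1, the minimizer of $f$ on $\Phi$ has norm at most $1+\sqrt\kappa R\le2\kappa R$.

*Procedure $\mathcal S_0$.* Let $x$ be the point of $\Phi$ nearest the origin, so that $\|\nabla f(x)\|\le\kappa R$. Let $B$ be the closed ball in $\Phi$ with center $x$ and radius $3\kappa R$.

1. Check whether $e^TK(y)e<\frac12$ for some $y\in B$ and some unit vector $e$ parallel to $\Phi$. If so, $e^TU(y)e>\frac12$; return the certificate $(y,e)$.
2. Otherwise the model $y\mapsto k(y)+\nabla u(x)^Ty$ is $\frac12$-strongly convex on $B$. Its minimizer $y$ over $B$ is within $2\kappa R$ of $x$ and is therefore stationary in $\Phi$. Hence $\nabla_\Phi f(y)=\nabla_\Phi u(y)-\nabla_\Phi u(x)$. Return $y$ if this vector has norm at most $\eta$.
3. Otherwise bisect the segment $[x,y]$, always keeping the half over which $\nabla_\Phi u$ changes more, until its length is at most $\eta/(2\kappa^2R)$. The difference quotient stays above $\eta/(2\kappa R)$ in norm. So at an endpoint, the restricted Hessian maps the unit direction of the segment to a vector of norm at least $\eta/(4\kappa R)$. Apply Lemma 5.

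*Procedure $\mathcal S_j$ for $j\ge1$.*

1. Call $\mathcal S_{j-1}(\Phi,\eta)$. If it returns a solution, return that solution. Otherwise it returns a certificate $(x_0,E_0)$ of order $j$.
2. Approximate $U(x_0)E_0$ accurately, project it onto the directions of $\Phi$, and let $V$ be an orthonormal basis of its $j$-dimensional range. Define the slices $\Phi_z=\{x\in\Phi:V^Tx=z\}$ for $z\in\mathbb R^j$.
3. Run the center-of-gravity method in $z$, starting from the ball $\|z\|\le3\kappa R$. At each center $z$, call $\mathcal S_{j-1}(\Phi_z,\eta/(8\kappa^2))$.
   - If the call returns a certificate $(x_1,E_1)$, then $V^TE_1=0$. Thus $E_0^TU(x_0)E_1$ is no larger than the finite-difference error. Apply Lemma 7 in $\Phi$ and return the result.
   - If the call returns a solution $x$, set $\hat g=V^T\nabla f(x)$. Return $x$ if $\|\hat g\|\le\eta/2$. Otherwise add the cut $\hat g^T(z'-z)\le0$ and continue.

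THEOREM 8. *Under Assumptions 1–3, $\mathcal S_r(\mathbb R^n,\varepsilon)$ returns $x$ with $\|\nabla f(x)\|\le\varepsilon$ after at most $(Cr^2\log(2\kappa/\varepsilon))^{r+1}$ evaluations.*

*Proof.* Let $\Lambda=\log(2\kappa/\varepsilon)$. Passing to a slice multiplies $R$ by at most $4\kappa$ and divides $\eta$ by $8\kappa^2$. Thus $\log(2\kappa R/\eta)=O(r\Lambda)$ in every call.

We first bound the number of cuts. The function $F(z)=\min_{\Phi_z}f$ is $1$-strongly convex and has a $\kappa$-Lipschitz gradient, since its Hessian is a Schur complement of the restricted Hessian of $f$. Let $z_*$ be its minimizer and put $\sigma=\|z-z_*\|$.

A solution on $\Phi_z$ is within $\eta/(8\kappa^2)$ of the exact minimizer on that slice, so $\|\hat g-\nabla F(z)\|\le\eta/(8\kappa)$. When a cut is made, $\|\hat g\|>\eta/2$, and hence $\sigma\ge\eta/(4\kappa)$. The error in $\hat g$ is then at most $\sigma/2$, which gives

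$$\hat g^T(z-z_*)\ge\sigma^2/2,\qquad\|\hat g\|\le2\kappa\sigma.$$

Every cut therefore retains the ball of radius $\eta/(16\kappa^2)$ about $z_*$. A cut through the centroid of a convex body removes at least a fraction $1/\mathrm e$ of its volume [10]. So each call makes $O(r^2\Lambda)$ cuts.

Next we bound the cost of certificates. Procedure $\mathcal S_0$ uses $O(r\Lambda)$ evaluations, and its certificates have a common parameter $Q_1\ge2\kappa r$ with $\log Q_1=O(r\Lambda)$. By Lemma 7, certificates of order $j$ have a parameter $Q_j$ with $\log Q_j\le2^{O(j)}r\Lambda$. These bounds are known in advance and determine all finite-difference steps. The single use of Lemma 7 in $\mathcal S_j$ costs at most $C_1^jr^2\Lambda^2$ evaluations, for an absolute constant $C_1$.

The worst-case cost $N_j$ of $\mathcal S_j$ thus satisfies

$$N_0\le b,\qquad N_j\le bN_{j-1}+C_1^jr^2\Lambda^2,\qquad b=C_2r^2\Lambda.$$

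For $C_2$ large enough, this gives $N_r\le b^{r+1}+2C_1r^2\Lambda^2b^{r-1}\le2b^{r+1}$. Finally, no certificate of order $r+1$ exists, so $\mathcal S_r$ returns a solution. ∎

### 3.3. Discussion for semidefinite missing Hessians.

If $U$ has a fixed sign, its range stays in one subspace of dimension at most $r$, and no recursion is needed. The following result combines known ideas and is included for comparison. The device of reserving coordinates for undiscovered directions appears in [8].

PROPOSITION 9. *Let Assumptions 1–3 hold, and let $u$ be convex or concave on $\mathbb R^n$. Then $O(r\log(2\kappa/\varepsilon))$ evaluations suffice.*

*Proof.* Let the differences $\nabla u(x)-\nabla u(0)$ span a space of dimension $m$. Up to sign and a linear term, $u$ is a convex $C^2$ function of $m$ variables whose gradients affinely span $\mathbb R^m$. The image of its gradient lies between the domain of the conjugate function and the relative interior of that domain [16, Theorems 23.4 and 23.5], so it has nonempty interior. If $m>r$, the gradient map is singular everywhere and its image has measure zero by Sard's theorem. Hence $m\le r$.

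Maintain an orthonormal basis $V$, with $i\le r$ columns, of a space spanned by observed gradient differences. Run the center-of-gravity method in the ball of radius $2$ in $\mathbb R^r$. At a center $z$, carry out steps 1 and 2 of $\mathcal S_0$, with $\eta=0$, on $\Phi=\{x:V^Tx=(z_1,\dots,z_i)\}$.

With $O(1)$ evaluations we obtain either the exact minimizer $y$ on $\Phi$ or a gradient difference outside the range of $V$. (After step 1, compare the gradients at $y$ and $y+e/(2\kappa)$.) In the second case we append a column to $V$ and repeat, which happens at most $r$ times.

In the first case $\nabla f(y)=V\xi$. Stop if $\|\xi\|\le\varepsilon$, and otherwise cut with the normal $(\xi,0)$. Let $z_*$ be $V^Tx_*$ for the final $V$, padded with zeros. Then

$$(\xi,0)^T(z-z_*)=\nabla f(y)^T(y-x_*)\ge\|\xi\|^2/\kappa.$$

All cuts retain the ball of radius $\varepsilon/\kappa$ about $z_*$, and the volume argument completes the proof. ∎

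## 4. An exponential lower bound.

We hide a convex chain along one path of a large tree. The known term assigns a steep penalty to every node. Once a node's coordinate passes a threshold, its penalty equals a link of the chain plus an affine function. On the hidden path, $u$ removes that affine function, which costs no rank. Only the link at the frontier contributes to $U$, and a binary search built into $u$ locates this link.

Fix $d\ge1$ and set

$$T=2^d,\qquad P=160T^2,\qquad\theta_t=P^2+50t,\qquad D=2P^2,$$

$$H=8TD,\qquad S=H+1,\qquad n=(TH)^3,\qquad\rho=TH+6.$$

All these numbers are $T^{O(1)}$. Fix a convex nondecreasing $C^\infty$ function $\phi$ with $\phi(s)=0$ for $s\le-1$ and $\phi(s)=s$ for $s\ge1$. It satisfies $\phi(s)\ge\max\{0,s\}$.

### 4.1. A tree of nearly orthogonal directions.

Consider the rooted tree of depth $T$ in which every internal node has $n$ children. Assign to the children of each internal node an independent, uniformly random orthonormal basis of $\mathbb R^n$. This gives a unit vector $a_v$ for each nonroot node $v$.

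For a uniform unit vector $a$ and a fixed unit vector $e$, we have $\Pr(|a^Te|>s)\le2\exp(-ns^2/2)$ [2, Lemma 2.2]. The tree has at most $2n^T$ nodes, and $8n^{2T}\exp(-TH/2)<0.01$. We can therefore fix the vectors so that

$$|a_v^Ta_{v'}|\le1/(TH)\qquad\text{for all }v\ne v'.\tag{6}$$

These vectors are public. The hidden data are a uniformly random root-to-leaf path $\pi=(v_1,\dots,v_T)$ and independent uniform unit vectors $b_1,\dots,b_T$. By the same estimate, with probability at least $0.99$,

$$|b_t^Ta_v|\le1/(TH)\qquad\text{for all }t\text{ and }v.\tag{7}$$

Write $m_t(x)=a_{v_t}^Tx$ and $m_0=H$. For any path $\pi'$, let $x_{\pi'}=H\sum_{v\in\pi'}a_v$. Let $X$ be the convex hull of $0$ and all the points $x_{\pi'}$, and put

$$Y=\{x:\operatorname{dist}(x,X)<6\}.$$

The set $Y$ is open and lies in the ball of radius $\rho$ about the origin.

LE MMA 10. *Let $x\in Y$.*

(i) *For every node $v$, $-7\le a_v^Tx\le H+7$. If $v'$ is a descendant of $v$, then $a_{v'}^Tx\le a_v^Tx+14$.*

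(ii) *At most $TH$ nodes satisfy $a_v^Tx\ge8$.*

(iii) *If (7) holds, then $|b_t^Tx|\le7$ for all $t$.*

*Proof.* Write $x=\sum_{\pi'}\mu_{\pi'}x_{\pi'}+e$, where the weights are nonnegative with sum at most $1$, and $\|e\|<6$. Let $\mu(v)$ be the total weight of the paths through $v$. By (6), $|a_v^Tx-H\mu(v)|\le7$.

The numbers $\mu(v)$ do not increase down the tree, which gives (i). They sum to at most $1$ on each level, and $a_v^Tx\ge8$ forces $\mu(v)\ge1/H$. This gives (ii). Part (iii) follows from (7) and the same decomposition of $x$. ∎

For $1\le t\le T$, define the convex functions of two real variables

$$\psi(s',s)=\phi(s'-s-D),\qquad\zeta_t(s',s)=\phi\big(\psi(s',s)+S(s-\theta_t)\big).$$

If both arguments lie in $[-7,H+7]$, then $0\le\psi\le H$, and hence

$$\zeta_t=0\quad\text{if }s\le\theta_t-1,\qquad\psi-\zeta_t=-S(s-\theta_t)\quad\text{if }s\ge\theta_t+1.\tag{8}$$

Along the hidden path, define

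$$u^\circ=\sum_{t=1}^T(\psi-\zeta_t)(m_{t-1},m_t),\qquad\ell_s=-S\sum_{t=1}^s(m_t-\theta_t).$$

On $Y$, the following two facts hold for $1\le s<T$.

**(A)** If $m_s\ge\theta_s+20$, the terms of $u^\circ$ with $t\le s$ sum to the affine function $\ell_s$. Indeed, Lemma 10(i) gives $m_t\ge\theta_t+6$ for these $t$, and (8) applies.

**(B)** If $m_s\le\theta_s+30$, the terms of $u^\circ$ with $t>s$ vanish. Indeed, $m_t\le\theta_s+44\le\theta_t-6$ and $m_{t-1}-m_t\le\theta_s+51\le D-1$ for these $t$.

### 4.2. The missing term.

Outside $Y$, the Hessian of $u^\circ$ may have high rank. We now extend $u^\circ$ from $Y$ in a different way.

Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $[-7,7]$, and equal to $0$ outside $(-8,8)$. Let $\tau$ be smooth and equal to the identity on $[-2TSH,2TSH]$, with $\tau$ and its first three derivatives bounded by $T^{O(1)}$. Put

$$\hat m_t(x)=\chi(b_t^Tx)\,\tau(m_t(x)),\qquad\hat m_0=H,\qquad\hat\ell_s=\tau(\ell_s).$$

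Under (7), these functions agree with $m_t$ and $\ell_s$ on $Y$. The factors $\chi(b_t^Tx)$ will keep distant evaluations from revealing the path.

For $1\le s<T$, choose gates $\gamma_s^-$ and $\gamma_s^+$ with values in $[0,1]$. They are fixed smooth functions of $\hat m_s-\theta_s$ satisfying

$$\gamma_s^-=\begin{cases}1,&\hat m_s\le\theta_s+21,\\0,&\hat m_s\ge\theta_s+24,\end{cases}\qquad\gamma_s^+=\begin{cases}0,&\hat m_s\le\theta_s+26,\\1,&\hat m_s\ge\theta_s+29.\end{cases}$$

We define a function $w_{[i,j]}$ for each dyadic subinterval of $\{1,\dots,T\}$. For a single index,

$$w_{[t,t]}=\hat\ell_{t-1}+(\psi-\zeta_t)(\hat m_{t-1},\hat m_t).$$

If $[i,j]$ has halves $[i,s]$ and $[s+1,j]$, we call $s$ its split point and set

$$w_{[i,j]}=\gamma_s^-\,w_{[i,s]}+(1-\gamma_s^--\gamma_s^+)\,\hat\ell_s+\gamma_s^+\,w_{[s+1,j]}.\tag{9}$$

The missing term is $u=w_{[1,T]}$.

LEMMA 11. *The function $u$ is $C^\infty$ and has the following properties.*

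(i) *On $\mathbb R^n$, $u$ and its first three derivatives are bounded by $T^{O(1)}$.*

(ii) *On $\mathbb R^n$, $\operatorname{rank}U\le3d+2$.*

(iii) *If (7) holds, then $u=u^\circ$ and $\operatorname{rank}U\le2$ on $Y$.*

*Proof.* (i) Expanding (9) gives $2T-1$ products, each with at most $d+1$ factors. In each product, all factors but one take values in $[0,1]$. Every factor and its first three derivatives are bounded by $T^{O(1)}$. The product rule gives the claim.

(ii) For each $s$, one of the two gates vanishes identically near any given point. Locally, (9) therefore follows a single branch, through $d$ split points, to some interval $[t,t]$. Each split point $s$ contributes the three affine functions $m_s$, $b_s^Tx$, and $\ell_s$.

The indices $t-1$ and $t$ are among these split points unless they equal $0$ or $T$. The last interval thus adds at most $m_T$ and $b_T^Tx$. So $u$ is locally a function of $3d+2$ affine functions.

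(iii) Fix $x\in Y$. We show by induction on the length of the interval that $w_{[i,j]}(x)=u^\circ(x)$ whenever

$$\big(i=1\ \text{ or }\ m_{i-1}\ge\theta_{i-1}+20\big)\quad\text{and}\quad\big(j=T\ \text{ or }\ m_j\le\theta_j+30\big).$$

For $i=j$, this follows from (A) and (B). In (9), a half with a nonzero gate satisfies the same condition. If the middle coefficient is nonzero, then $\theta_s+21<m_s<\theta_s+29$, and (A) and (B) give $\ell_s=u^\circ$ at $x$. The three coefficients sum to one, so the induction is complete.

For the rank, let $t$ be the least index with $m_t(x)<\theta_t+25$, or let $t=T$ if there is none. By (A) and (B), $u=\ell_{t-1}+(\psi-\zeta_t)(m_{t-1},m_t)$ near $x$. ∎

### 4.3. The known term.

Let $\xi$ be a standard Gaussian vector in $\mathbb R^n$, and define

$$q(x)=\mathbb E\operatorname{dist}(x+\xi/\sqrt n,X)+\|x\|^2/\rho^2-3.$$

The expectation is a smooth, convex, $1$-Lipschitz function of $x$. It lies between $\operatorname{dist}(x,X)$ and $\operatorname{dist}(x,X)+1$, and its Hessian has norm at most $\sqrt n$. Therefore

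$$q\le-1\ \text{ on }X,\qquad\{q\le2\}\subset Y,\qquad\nabla^2q\succeq2\rho^{-2}I.$$

For a node $v$ of depth $t$ with parent $v'$, let $\zeta_v(x)=\zeta_t(a_{v'}^Tx,a_v^Tx)$, where the first argument is $H$ if $t=1$. Let $\chi_1:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,1]$, and equal to $0$ on $[2,\infty)$. Put

$$k_0=\chi_1(q)\sum_v\zeta_v.$$

By Lemma 10 and (8), all but at most $TH$ summands vanish near any given point of $Y$. Thus $\|\nabla^2k_0\|\le T^{O(1)}$ everywhere.

Choose $M=T^{O(1)}$, with $M\ge H$, to bound $|u|$, $\|U\|$, and $\|\nabla^2k_0\|$ for all choices of the hidden data. The known term is

$$k(x)=k_0(x)+2M\rho^2\phi(q(x))+\frac{\|x\|^2}{2\rho^2}.$$

It does not depend on the hidden data.

LEMMA 12. *Suppose that (7) holds, and let $f=k+u$.*

(i) *The Hessians of $k$ and $f$ lie between $\rho^{-2}I$ and $T^{O(1)}I$ on $\mathbb R^n$.*

(ii) *We have $f(0)\le H$, $0\le\min f\le\frac12$, and $\{f\le H\}\subset Y$.*

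(iii) *If $\hat m_T(x)<\theta_0$, then $f(x)\ge3H/4$.*

*Proof.* The upper bound in (i) follows from the preceding estimates, because $\phi''(q)$ vanishes outside $Y$ and $\nabla q$ is bounded on $Y$.

Where $q\ge1$, the second term of $k$ has Hessian at least $4MI$, which dominates $\nabla^2k_0$ and $U$ together. In this region we also have $f\ge2M\rho^2-M>H$.

On the open set $\{q<1\}$, the function $k_0$ is a sum of convex functions. There Lemma 11(iii) gives

$$f=\sum_{t=1}^T\psi(m_{t-1},m_t)+\sum_{v\notin\pi}\zeta_v+2M\rho^2\phi(q)+\frac{\|x\|^2}{2\rho^2},\tag{10}$$

and every term is convex and nonnegative. This proves (i), the bound $f\ge0$, and the inclusion in (ii).

The points $0$ and $x_\pi$ belong to $X$. From (10), $f(0)=H-D$. At $x_\pi$, we have $|m_t-H|\le1$ for all $t$ and $|a_v^Tx_\pi|\le1$ for $v\notin\pi$. Only the last term of (10) is then nonzero, so $f(x_\pi)\le\frac12$.

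For (iii), we may assume that $q(x)<1$, so that $m_T=\hat m_T$. Since $\phi(s)\ge s$, the first sum in (10) is at least $H-m_T-TD\ge3H/4$. ∎

### 4.4. Information gained per evaluation.

THEOREM 13. *Let $d\ge1$ and $T=2^d$. There are $n,\kappa\le T^C$, a $C^\infty$ function $k$ with $I\preceq K\preceq\kappa I$, and a distribution of $C^\infty$ functions $u$ with the following properties.*

(i) *Every resulting problem satisfies Assumptions 1–3 with $r=3d+2$.*

(ii) *The rank of $U$ is at most two on an open set containing $\{x:f(x)\le f(0)\}$.*

(iii) *Let a randomized algorithm that knows $k$ make fewer than $T$ evaluations, at arbitrary points, each returning $u$ and all its derivatives. With probability at least $0.9$, its output $x$ satisfies*

$$f(x)-\min f>\tfrac12\big(f(0)-\min f\big)\qquad\text{and}\qquad\|\nabla f(x)\|>1.$$

*Proof.* Take the construction above, condition on (7), and pass to the variable $x/\rho$. Lemmas 11 and 12 give (i) and (ii). In particular, the minimizer lies in $Y$, so its scaled norm is at most $1$.

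For (iii), we work in the unscaled variable and, at first, without conditioning on (7). Fix the random choices of the algorithm. We may assume that it evaluates at $x^1,\dots,x^{T-1}$ and outputs $x^T$.

Define $u^{[i]}$ by the recursion (9), with $\gamma_s^-$ replaced by $1$ and $\gamma_s^+$ replaced by $0$ for all $s\ge i$. This function depends only on $(v_t,b_t)$ for $t\le i$. Moreover,

$$\hat m_t(x)<\theta_0\ \text{ for all }t\ge i\quad\Longrightarrow\quad u=u^{[i]}\text{ near }x.\tag{11}$$

Consider an auxiliary run in which the $i$th evaluation is answered from $u^{[i]}$. In this run, $x^i$ depends only on the data with index less than $i$.

Fix $t\ge i$ and condition on the data with index less than $t$. Then $x=x^i$ is fixed, $b_t$ is uniform on the sphere, and $a_{v_t}$ is uniform on an orthonormal basis. The event $\hat m_t(x)\ge\theta_0$ requires both $|b_t^Tx|<8$ and $|a_{v_t}^Tx|\ge P^2$. There are two cases.

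- If $\|x\|\ge P\sqrt n$, the first requirement has probability at most $8\sqrt n/\|x\|\le8/P$. Here we use that a coordinate of $b_t$ has density at most $\sqrt{n/(2\pi)}$.
- If $\|x\|<P\sqrt n$, the second requirement has probability at most $\|x\|^2/(nP^4)\le1/P^2$, by Markov's inequality.

There are at most $T^2$ pairs $i\le t$. So, except with probability $8T^2/P=1/20$, we have $\hat m_t(x^i)<\theta_0$ for all of them. On this event, (11) and induction show that the actual run coincides with the auxiliary run, and $\hat m_T(x^T)<\theta_0$.

After conditioning on (7), the exceptional probability is at most $0.05/0.99<0.1$. Outside the exceptional event, Lemma 12 gives

$$f(x^T)-\min f\ge\tfrac34H-\tfrac12>\tfrac12H\ge\tfrac12\big(f(0)-\min f\big).$$

In the scaled variable $f$ is $1$-strongly convex, so at the output $\|\nabla f\|^2\ge2(f-\min f)>H>1$. ∎

COROLLARY 14. *Let $N(r,\kappa)$ be the least number of evaluations with which a randomized algorithm reaches $\|\nabla f\|\le1$, with probability at least $\frac12$, on every problem of any dimension that satisfies Assumptions 1–3. For $r\ge5$ and $\kappa$ larger than an absolute constant,*

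$$\min\big\{2^{\lfloor(r-2)/3\rfloor},\,\kappa^c\big\}\le N(r,\kappa)\le\big(Cr^2\log\kappa\big)^{r+1}.$$

*Proof.* The upper bound is Theorem 8. For the lower bound, apply Theorem 13 with the largest $d$ for which $3d+2\le r$ and $2^{Cd}\le\kappa$. ∎

In particular, $N(r,\kappa)=\kappa^{o(1)}$ when $r=o(\log\kappa/\log\log\kappa)$, and $N(r,\kappa)\ge\kappa^{\Omega(1)}$ when $r\ge\log\kappa$.

## 5. Conclusion and further developments.

Under Assumptions 1–3, a missing Hessian of fixed rank permits a number of evaluations that is independent of the dimension and polylogarithmic in the conditioning. In this sense the quadratic result of [15] extends to nonlinear problems. Its linear dependence on the rank extends to convex or concave missing terms, but fails exponentially for indefinite ones. The failure applies to every update formula and linesearch, and supplying $U$ itself does not remove it.

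Our bounds concern evaluations only. The algorithm of section 3 uses exact arithmetic, global computations with $k$, and evaluations that may lie far from the solution, so it is not proposed for practical use. The known term in section 4 is a sum of exponentially many functions, and we have not optimized the exponent $c$.

Three questions remain open. The first is whether the power of $\log\kappa$ must grow with $r$, which bears on the remaining $\log\log\kappa$ factor. The second is whether rank one on the initial level set is enough for a polylogarithmic bound, given that rank two is not. The third is whether the exponential lower bound persists when $k$ can be evaluated in polynomial time.
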